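# Beyond Angle Computations: Linear Mode Connectivity via a Spherical Belt

Claude

*Autonomous unpublished manuscript*

## Abstract

Large fixed weights can make a ReLU layer nearly affine along the segment between two trained solutions. Bürgin, Herbst, Lin and Jegelka (2026) proved that, for Gaussian inputs, the deviation is of order $\beta^{3/2}$, where $\beta$ bounds the ratio of trainable to fixed weights. We prove this theorem in a few lines, under the same hypotheses and with a smaller constant. Each neuron sees only three Gaussian variables, and its deviation vanishes unless their direction lies in a spherical belt of relative area $\beta$. We also give self-contained proofs of the accompanying theorems on neuron reassignment. In particular, we separate the projected neuron centers by a monotonicity argument, without the Rudelson–Vershynin theorem on marginal densities.

## 1 Introduction

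Two networks are linearly mode connected if the loss stays low on the segment between their weights (Frankle et al., 2020). For independent training runs, linear mode connectivity (LMC) usually appears only after the hidden units have been matched (Entezari et al., 2022; Ainsworth et al., 2023). Architectures with fixed random weights can make the matching unnecessary (Lim et al., 2024).

Bürgin et al. (2026), henceforth BHLJ, explain this in two parts. When fixed weights dominate, moving features between neurons is expensive in weight norm. In the same regime, interpolating weights approximately interpolates representations. The proof of the second statement evaluates a Gaussian integral over a wedge and then estimates the angle of that wedge. The analysis of the first imports two substantial theorems of high-dimensional probability. This raises a question:

> Can the same conclusions be reached from elementary geometry and calculus alone?

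**Our Contributions.** BHLJ do not label one result as their main theorem. We take it to be their Thm. 5.1, which supplies the LMC conclusion of their title. Our proof consists of one pointwise inequality and the area of a spherical belt. It needs no correlations, angles or trigonometry. It also improves the constant from $\pi\sqrt{2/3}\,(1+\beta)$ to $\sqrt3/2$ and allows the supremum over the segment to be taken inside the expectation. This result is in §5 and §B.1, which are independent of §4.

We also prove the three theorems behind their identifiability conclusion, Thms. 4.4–4.6, at full strength. The main change there is a new argument for the center gap (their Thm. 4.6). No proof below invokes a lemma of BHLJ or an external concentration or anti-concentration theorem.

## 2 Related Work

**Activation Patterns.** The only earlier proof of the chord deviation theorem that we know is that of BHLJ. It computes a truncated second moment of two correlated Gaussians, compares each endpoint direction with the fixed direction, combines these comparisons into a correlation bound, and converts that bound into an angle estimate. We use the familiar observation that a ReLU changes state only when its reference preactivation is small, as in analyses of wide networks (Du et al., 2019; Ji and Telgarsky, 2020). The area of a spherical belt is due to Archimedes. Our step is to combine these facts in three dimensions, where one belt handles both endpoints and every point between them.

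**Small Ball Estimates.** For the center gap, BHLJ use the bound of Rudelson and Vershynin (2015) on marginal densities of product measures, whose proof uses the Brascamp–Lieb inequality. Livshyts et al. (2016) gave another proof of that bound by adapting Ball's cube slicing argument. We borrow a device from Rioul (2017) and Rioul and Zamir (2019): write each coordinate as a monotone image of a Gaussian, and condition on the Gaussian component orthogonal to a subspace. They then estimate entropy through a Jacobian, whereas we bound the diameter of a preimage. This gives the small ball estimate needed here, though not the general density theorem.

**Matrix Concentration.** BHLJ also use the matrix Bernstein inequality, whose standard proof rests on Lieb's concavity theorem (Tropp, 2012). We prove the required rank-one case directly. The trace exponential method goes back to Ahlswede and Winter (2002), and controlling it by a differential inequality follows Chatterjee (2007) and Mackey et al. (2014). The resulting inequality is not new.

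## 3 Preliminaries

### 3.1 Asymmetric Layers

Fix $F,D\in\mathbb R^{m\times d}$ and an activation $\eta$. The layer with trainable weights $W$ is
$$H(W;x):=\eta\big((F+D\odot W)x\big).$$
The rows of $F,D,W$ are $f_i,d_i,w_i$. We write $\|\cdot\|$ for the Euclidean norm, $\|u\|_A^2:=u^\top Au$, and $V_k$ for the volume of the unit ball in $\mathbb R^k$.

### 3.2 Setup and Assumptions

The following assumption, taken from BHLJ, is needed only for realization costs.

**Assumption 3.1** (Non-degenerate subspace support). The input support $\mathcal X$ lies in $\mathcal U=\operatorname{im}U$, where $U\in\mathbb R^{d\times k}$ and $U^\top U=I_k$. Either $\eta$ is injective and $\mathcal X$ spans $\mathcal U$, or $t\mapsto(\eta(t),\eta(-t))$ is injective and $\mathcal X$ contains an origin-symmetric set spanning $\mathcal U$.

Let $u_1,\dots,u_d\in\mathbb R^k$ be the rows of $U$, so that $\sum_\ell u_\ell u_\ell^\top=I_k$. The *coherence* is $\nu:=\max_\ell\|u_\ell\|^2$. The projected center, projected trainable part and Gram matrix of neuron $i$ are
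$$v_i:=U^\top f_i,\qquad r_i:=U^\top(d_i\odot w_i),\qquad S_i:=U^\top\operatorname{Diag}(d_i)^2U.$$
With $h_a(x):=\eta(a^\top U^\top x)$, neuron $i$ computes $h_{a_i}$ on $\mathcal X$, where $a_i:=v_i+r_i$.

## 4 Neuron Identifiability

This section shows that realization costs are nearly Euclidean, that reassignment costs are governed by distances between centers, and that random centers are well separated.

### 4.1 Realization Costs

The *realization cost* $\|h\|_{\mathcal H_i}$ is the least norm of a trainable weight with which neuron $i$ computes $h$ on $\mathcal X$.

**Proposition 4.1** (Cost formula; BHLJ, §4.1). *Under Assumption 3.1, if $S_i$ is invertible, then $\|h_a\|_{\mathcal H_i}=\|a-v_i\|_{S_i^{-1}}$ for all $a\in\mathbb R^k$.*

**Theorem 4.2** (Spectral concentration). *Let $\zeta_1,\dots,\zeta_d$ be independent, each with mean $\mu$, variance at most $\sigma^2$, and $|\zeta_\ell-\mu|\le b$ almost surely. For every $\Lambda>0$, with probability at least $1-2ke^{-\Lambda}$,*
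$$\big\|U^\top\operatorname{Diag}(\zeta)U-\mu I_k\big\|_{\rm op}\le3\sqrt{\sigma^2\nu\Lambda}+2b\nu\Lambda .$$

Both proofs are in §A.1. Taking $\zeta_\ell=(d_i)_\ell^2$ and $\Lambda=\log(2k/\delta)$ gives Thm. 4.4 of BHLJ with constant $3$.

### 4.2 Sensitivity to Neuron Reassignments

For a permutation $\pi$ of the neurons, put
$$\Delta_\pi:=\sum_i\Big(\|h_{a_{\pi(i)}}\|_{\mathcal H_i}^2-\|h_{a_i}\|_{\mathcal H_i}^2\Big),\qquad L_\pi^2:=\sum_i\|v_{\pi(i)}-v_i\|^2 .$$
In the notation of BHLJ, these are $\Delta_\pi^{\rm out}$ and $\|\boldsymbol\delta_\pi^{\rm out}\|_F^2$.

**Theorem 4.3** (Output sensitivity; BHLJ, Thm. 4.5). *Under Assumption 3.1, let $\|S_i-\mu I_k\|_{\rm op}\le\varepsilon<\mu/2$ for all $i$. If $L_\pi>0$ and $\rho_\pi:=L_\pi^{-1}\big(\sum_{i:\,\pi(i)\ne i}\|r_i\|^2\big)^{1/2}\le1$, then*
$$\left|\frac{\mu\Delta_\pi}{L_\pi^2}-1\right|\le2\rho_\pi+\frac{10\varepsilon}{\mu}.$$

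The proof in §A.2 is the calculation of BHLJ, shortened by omitting their projection onto the fixed space of $\pi$.

A nontrivial permutation moves at least two neurons, so $L_\pi$ is at least
$$\gamma_{\rm out}:=\sqrt2\,\min_{i\ne j}\|v_i-v_j\|.$$
When the error in Thm. 4.3 is at most $1/2$, the reassignment therefore costs at least $\gamma_{\rm out}^2/(2\mu)$. The next theorem bounds this gap.

**Theorem 4.4** (Center gap; BHLJ, Thm. 4.6). *Let the entries of $F$ be independent copies of $B\sigma_FY_0$. Here $\sigma_F>0$, $B\sim\mathrm{Bernoulli}(p)$ with $p\in(0,1]$, and $Y_0$ is independent of $B$ with density at most $M_0$. For $m\ge2$ and $\delta\in(0,1)$, put $q:=2p-p^2$ and $\Lambda:=\log(4km^2/\delta)$. If*
$$q\ge100\big(\sqrt{q\nu\Lambda}+\nu\Lambda\big),\tag{1}$$
*then, with probability at least $1-\delta$,*
$$\gamma_{\rm out}\ge\frac{\sigma_F\sqrt q}{24M_0}\,V_k^{-1/k}\Big(\frac{\delta}{m^2}\Big)^{1/k}.\tag{2}$$
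*For fixed $p,M_0,\delta$, the right side is $\Theta(\sigma_F\sqrt k\,m^{-2/k})$.*

The proof is in §A.2. The numbers $100$ and $1/24$ replace the unspecified absolute constants of BHLJ. We write a center as the image of a Gaussian vector under a map that, outside a small exceptional set, contracts distances along $k$-dimensional slices by at most a controlled factor. A small ball then has a small preimage in each slice.

## 5 Linear Mode Connectivity

Given $W^A,W^B\in\mathbb R^{m\times d}$ and $\lambda\in[0,1]$, the *chord deviation* is
$$\xi(\lambda;x):=H\big((1-\lambda)W^A+\lambda W^B;x\big)-(1-\lambda)H(W^A;x)-\lambda H(W^B;x).$$

**Theorem 5.1** (Main theorem; strengthens BHLJ, Thm. 5.1). *Take $\eta=\mathrm{ReLU}$ and $x\sim\mathcal N(0,\Sigma)$, where $\Sigma\succeq0$ may be singular. If $\beta\in[0,1)$ satisfies*
$$\max\big\{\|d_i\odot w_i^A\|_\Sigma,\ \|d_i\odot w_i^B\|_\Sigma\big\}\le\beta\|f_i\|_\Sigma\qquad\text{for all }i,\tag{3}$$
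*then*
$$\sup_{\lambda\in[0,1]}\|\xi(\lambda;\cdot)\|_{L^2}\le\Big(\mathbb E\sup_{\lambda\in[0,1]}\|\xi(\lambda;x)\|^2\Big)^{1/2}\le\frac{\sqrt3}{2}\,\beta^{3/2}\,\|F\Sigma^{1/2}\|_F.\tag{4}$$

The proof is in §B.1. It makes the exponent visible: the deviation of a normalized neuron has size of order $\beta$, and it is nonzero with probability at most $\beta$. Its second moment is therefore at most of order $\beta^2\cdot\beta$. In §B.2 we check that the exponent is optimal and that the same proof covers elliptical inputs.

The passage from chord deviation of the output to a loss barrier, by convexity and Lipschitz continuity of the loss, is Prop. 5.2 of BHLJ and is unaffected.

## 6 Conclusion

The $\beta^{3/2}$ chord bound follows from the Lipschitz property of the absolute value and the area of a belt on the two-dimensional sphere. The theorems on neuron reassignment need only calculus, linear algebra and a monotone change of variables. Like the original results, these statements concern one layer. They assume, rather than prove, that training ends in the regime where fixed weights dominate.

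# Appendices

## A Neuron Identifiability (§4)

### A.1 Proofs from §4.1 (Realization Costs)

*Proof of Prop. 4.1.* Suppose $h_a=h_{a'}$ on $\mathcal X$. By Assumption 3.1, evaluating at $\pm x$ in the second case, $(a-a')^\top U^\top x=0$ on a set spanning $\mathcal U$. Hence $a=a'$.

It follows that $w$ realizes $h_a$ exactly when $M_iw=a-v_i$, where $M_i:=U^\top\operatorname{Diag}(d_i)$. The solution $M_i^\top S_i^{-1}(a-v_i)$ is orthogonal to $\ker M_i$, so it has least norm. That norm is $\|a-v_i\|_{S_i^{-1}}$. ∎

*Proof of Thm. 4.2.* By centering, assume $\mu=0$. The case $\sigma=0$ is trivial. Put $A:=\sum_\ell\zeta_\ell u_\ell u_\ell^\top$.

**Step ①: Varying one weight.** For symmetric $K$ and $\|u\|^2\le\nu$, let $N:=K+tuu^\top$ and $h(t):=u^\top e^Nu$. Differentiating the matrix exponential gives
$$h'(t)=\int_0^1\big(u^\top e^{sN}u\big)\big(u^\top e^{(1-s)N}u\big)\,ds .$$
In an eigenbasis of $N$, Hölder's inequality gives $u^\top e^{sN}u\le\nu^{1-s}h(t)^s$. Therefore
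$$0\le h'\le\nu h.\tag{5}$$

**Step ②: Summing over the weights.** Let $\theta\ge0$ with $2\theta b\nu\le1$. Apply (5) with $u=u_\ell$ and $K=\theta(A-\zeta_\ell u_\ell u_\ell^\top)$, so that $h(\theta\zeta_\ell)=u_\ell^\top e^{\theta A}u_\ell$. By (5), $h$ varies by a factor of at most $e$ on $[-\theta b,\theta b]$. Averaging over $\zeta_\ell$ alone,
$$\mathbb E_\ell\big[\zeta_\ell h(\theta\zeta_\ell)\big]=\mathbb E_\ell\big[\zeta_\ell\,(h(\theta\zeta_\ell)-h(0))\big]\le\theta\sigma^2\nu\,h(\theta b)\le e\,\theta\sigma^2\nu\;\mathbb E_\ell h(\theta\zeta_\ell).$$
Take full expectations and sum over $\ell$, using $\sum_\ell u_\ell u_\ell^\top=I_k$. For $\psi(\theta):=\mathbb E\operatorname{tr}e^{\theta A}$, the result is $\psi'\le e\,\theta\sigma^2\nu\,\psi$. Since $\psi(0)=k$, we get $\psi(\theta)\le k\exp(2\theta^2\sigma^2\nu)$.

Markov's inequality now gives
$$\mathbb P\big(\lambda_{\max}(A)>2\theta\sigma^2\nu+\Lambda/\theta\big)\le ke^{-\Lambda}.$$
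For $1/\theta=\sqrt{\sigma^2\nu/\Lambda}+2b\nu$, the threshold is at most $3\sqrt{\sigma^2\nu\Lambda}+2b\nu\Lambda$. The same bound for $-A$ finishes the proof. ∎

### A.2 Proofs from §4.2 (Neuron Reassignments)

*Proof of Thm. 4.3.* Only indices moved by $\pi$ contribute. Over these indices, stack the vectors $v_{\pi(i)}-v_i$ into $y$ and the vectors $r_{\pi(i)}$ into $r$. Since $\pi$ permutes the moved indices, $\|y\|=L_\pi$ and $\|r\|=\rho_\pi L_\pi\le L_\pi$.

Every eigenvalue of every $\mu S_i^{-1}$ is within $2\varepsilon/\mu$ of $1$. By Prop. 4.1, there are numbers $|\kappa_1|,|\kappa_2|\le2\varepsilon/\mu$ with
$$\mu\Delta_\pi=(1+\kappa_1)\|y+r\|^2-(1+\kappa_2)\|r\|^2 .$$
Hence
$$|\mu\Delta_\pi-L_\pi^2|\le2|y^\top r|+\frac{2\varepsilon}{\mu}\,(4L_\pi^2+L_\pi^2)\le\Big(2\rho_\pi+\frac{10\varepsilon}\mu\Big)L_\pi^2.\qquad∎$$

*Proof of Thm. 4.4.* After multiplying $F$ by $M_0/\sigma_F$, we may assume $\sigma_F=M_0=1$. Note that $p\le q\le2p$.

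**Step ①: Gaussian coordinates.** Let $\Psi$ and $\Phi$ be the distribution functions of $Y_0$ and $\mathcal N(0,1)$. The increasing map $T(a):=\inf\{y:\Psi(y)\ge\Phi(a)\}$ sends $\mathcal N(0,1)$ to the law of $Y_0$, and $\Psi\circ T=\Phi$. As $\Psi$ is $1$-Lipschitz, for $a,a'\in[-1,1]$ we have
$$|T(a)-T(a')|\ge|\Phi(a)-\Phi(a')|\ge|a-a'|/5 .$$
Let $\chi$ equal $1$ on $[-1,1]$ and $-1$ elsewhere. Then, for all real $a,a'$,
$$\big(T(a)-T(a')\big)(a-a')\ge\tfrac1{10}\big(\chi(a)+\chi(a')\big)(a-a')^2,\tag{6}$$
because the right side is nonpositive if either point is outside $[-1,1]$.

Let $B$ now be a vector of $d$ independent $\mathrm{Bernoulli}(p)$ variables, and let $G\sim\mathcal N(0,I_d)$ be independent of $B$. Put $Q:=\operatorname{Diag}(B)U$. With scalar functions acting coordinatewise, each $v_i$ has the law of $Q^\top T(G)$.

Given $B$, call $g\in\mathbb R^d$ *good* if
$$Q^\top Q\preceq2pI_k\qquad\text{and}\qquad Q^\top\operatorname{Diag}(\chi(g))\,Q\succeq\tfrac p4I_k.\tag{7}$$
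Apply Thm. 4.2 to the weights $B_\ell$ and to the weights $B_\ell\chi(G_\ell)$, in both cases with $\sigma^2=p$ and $b=2$. The first mean is $p$. The second exceeds $p/3$, since $\mathbb P(|G_\ell|\le1)>2/3$. By (1), the deviation bound is at most $4q/100<p/12$. So $G$ is good except with probability at most $4ke^{-\Lambda}=\delta/m^2$.

**Step ②: Small balls have small preimages.** Suppose that $g,g'$ are good and $g-g'=Qz$. Summing (6) over the coordinates and using (7) at both points gives
$$z^\top\big(Q^\top T(g)-Q^\top T(g')\big)\ge\tfrac1{10}\,z^\top Q^\top\operatorname{Diag}\big(\chi(g)+\chi(g')\big)Qz\ge\tfrac p{20}\|z\|^2 .$$
Since $\|g-g'\|\le\sqrt{2p}\,\|z\|$, Cauchy–Schwarz yields
$$\big\|Q^\top T(g)-Q^\top T(g')\big\|\ge\tfrac{\sqrt p}{30}\,\|g-g'\|.\tag{8}$$

Fix $y\in\mathbb R^k$ and $t>0$. Condition on $B$ and on the component of $G$ orthogonal to $\operatorname{im}Q$. If any good point exists, then $Q$ has rank $k$ by (7). In that case $G$ is conditionally a standard Gaussian on a $k$-dimensional translate of $\operatorname{im}Q$, with density at most $(2\pi)^{-k/2}$.

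By (8), the good points of this translate with $\|Q^\top T(g)-y\|\le t$ lie within distance $60t/\sqrt p$ of any one of them. As $60/\sqrt{2\pi}<24$, their conditional probability is at most $V_k(24t/\sqrt p)^k$. Adding the probability that $G$ is not good,
$$\mathbb P\big(\|v_i-y\|\le t\big)\le\frac\delta{m^2}+V_k\Big(\frac{24t}{\sqrt p}\Big)^k.\tag{9}$$

**Step ③: All pairs.** Take $t:=\frac{\sqrt p}{24}V_k^{-1/k}(\delta/m^2)^{1/k}$, so that the right side of (9) is $2\delta/m^2$. By independence, we may condition on $v_j$ and use $y=v_j$. There are fewer than $m^2/2$ pairs, so $\gamma_{\rm out}\ge\sqrt2\,t$ with probability at least $1-\delta$. Since $2p\ge q$, this proves (2).

For the stated rate, note that the unit ball contains a cube of side $2/\sqrt k$, and that the ball of radius $\sqrt k$ has Gaussian measure between $V_k(k/(2\pi e))^{k/2}$ and $1$. Thus $\sqrt{k/(2\pi e)}\le V_k^{-1/k}\le\sqrt k/2$. ∎

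## B Linear Mode Connectivity (§5)

### B.1 Proof of the Main Theorem

*Proof of Thm. 5.1.* Fix a neuron $i$. If $\|f_i\|_\Sigma=0$, then (3) makes both of its endpoint preactivations zero almost surely, and it contributes nothing. Otherwise, by positive homogeneity, normalize $\|f_i\|_\Sigma=1$.

**Step ①: Three dimensions suffice.** The centered Gaussian triple
$$\big(f_i^\top x,\ (d_i\odot w_i^A)^\top x,\ (d_i\odot w_i^B)^\top x\big)$$
has the law of $(n^\top g,a^\top g,b^\top g)$, where $g\sim\mathcal N(0,I_3)$ and $n,a,b$ are the rows of the square root of its covariance matrix. By (3), $\|n\|=1$ and $\|a\|,\|b\|\le\beta$. The endpoint preactivations are then $X:=(n+a)^\top g$ and $Y:=(n+b)^\top g$.

**Step ②: The deviation is small and confined to a belt.** Put $Z:=(1-\lambda)X+\lambda Y$. Since $\mathrm{ReLU}(t)=(t+|t|)/2$,
$$|\xi_i|=\tfrac12\Big|(1-\lambda)\big(|Z|-|X|\big)+\lambda\big(|Z|-|Y|\big)\Big|\le\lambda(1-\lambda)|X-Y|\le\tfrac\beta2\|g\| .$$
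If $|n^\top g|>\beta\|g\|$, then $X$ and $Y$ have the same sign, so $\xi_i=0$ for every $\lambda$. Hence
$$\sup_\lambda|\xi_i|\le\tfrac\beta2\,\|g\|\cdot\mathbf 1\big\{|n^\top g|\le\beta\|g\|\big\}.\tag{10}$$

**Step ③: The belt has probability $\beta$.** The direction $g/\|g\|$ is uniform on the unit sphere and independent of $\|g\|$. With $r(t)=\sqrt{1-t^2}$, the belt $\{\omega:|n^\top\omega|\le\beta\}$ has area $\int_{-\beta}^\beta2\pi r\sqrt{1+(r')^2}\,dt=4\pi\beta$, a fraction $\beta$ of the sphere. Since $\mathbb E\|g\|^2=3$, (10) gives
$$\mathbb E\sup_\lambda\xi_i^2\le\frac{\beta^2}4\cdot3\cdot\beta .$$
Undoing the normalization multiplies this bound by $\|f_i\|_\Sigma^2$. Summing over $i$, with $\sum_i\|f_i\|_\Sigma^2=\|F\Sigma^{1/2}\|_F^2$, proves (4). ∎

### B.2 Sharpness and Elliptical Inputs

**The exponent is optimal.** Take one neuron with $\Sigma=I_2$, fixed weight $(1,0)$, $D=(1,1)$, and endpoint weights $(0,\pm\beta)$. Then
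$$|\xi(\tfrac12;x)|=\tfrac12\max\{\beta|x_2|-|x_1|,\,0\}.$$
This is at least $\beta/2$ on the event $\{|x_1|\le\beta,\ |x_2|\ge2\}$, whose probability is at least $c\beta$ for an absolute constant $c>0$. So $\|\xi(\tfrac12;\cdot)\|_{L^2}\ge\tfrac{\sqrt c}2\beta^{3/2}$.

**Rotation invariance is enough.** Let $d\ge3$ and $x=\Sigma^{1/2}y$, where $y$ is rotation invariant and $\mathbb E\,yy^\top=I_d$. In Step ①, take $g$ to be the projection of $y$ onto a three-dimensional subspace containing $\Sigma^{1/2}f_i$, $\Sigma^{1/2}(d_i\odot w_i^A)$ and $\Sigma^{1/2}(d_i\odot w_i^B)$. Then $\mathbb E\|g\|^2=3$, and the direction of $g$ is uniform conditionally on any positive value of $\|g\|$. Steps ② and ③ use nothing else, so (4) holds with the same constant.
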